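# Transferability of Spectral Graph Convolutional Networks on Sparse Graphs, Beyond Locality

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral graph convolutional network (ConvNet) is transferable if it behaves alike on different graphs sampled from one underlying space. For random graphs of bounded average degree and small diameter, the available arguments use local convergence. They require graphs that are exponentially large in the order of the filters. We remove this requirement.

Graphs are sampled from any bounded kernel on any probability space, with edge probabilities of order $1/n$. For smooth networks of any fixed depth, we prove that the risk on one graph with $n$ vertices is within $n^{-1/2+\delta}$ of its infinite-size limit, simultaneously for all filters. The exponent $1/2$ is optimal. The filter order may grow like a power of $n$, far beyond the diameter of the graph. For ReLU networks with Lipschitz filters, we obtain a polynomial rate where locality gives $1/\log n$. The proof shows that, after a small smoothing, the statistics of a nonlinear network are nearly polynomials of low degree in $1/n$.

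## 1 Introduction

Graph ConvNets are often trained on a small graph and deployed on a much larger one. This makes sense only if a network has about the same effect on any two graphs that describe the same phenomenon. We study how large the training graph must be when both graphs are sparse.

### 1.1 Transferability through a continuous limit

Levie, Huang, Bucci, Bronstein and Kutyniok [19] modeled a phenomenon as a space with a Laplacian, and graphs as its discretizations. Their transferability inequality bounds the error of a spectral filter by the error of the Laplacian and the error of sampling. They verified its hypotheses for graphs whose weights are the values of a kernel at all pairs of sample points.

Related results hold for graphons [20, 23], random graphs of growing degree [14], and manifolds [24]. They also underlie recent work on learning from a single graph [15].

These results rely on each vertex averaging over many neighbors. In an Erdős–Rényi graph of average degree $\kappa$, the operator $\mathbf A/\kappa$ reproduces even the constant signal only up to a root mean square error of about $\kappa^{-1/2}$. For fixed $\kappa$, the error of the Laplacian therefore does not tend to zero.

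### 1.2 Sparse graphs and locality

The usual substitute at bounded degree is local convergence. A network with a receptive field of radius $t$ sees only balls of radius $t$, so its statistics converge when the distribution of these balls converges [2, 3, 22].

Other approaches use discretizations of graphops [17], compactness of spaces of sparse graphs [4], or line graphs [12]. For Euclidean proximity graphs, whose balls grow polynomially, homogenization gives sharp estimates of the low eigenpairs [5].

In a small-world graph, balls grow exponentially, and local convergence is informative only for $t=O(\log n)$. This restriction is severe for spectral methods, whose filters have high order or are not local at all. Approximating a Lipschitz filter within $\varepsilon$ takes order about $1/\varepsilon$. Locality then asks for $\exp(\Omega(1/\varepsilon))$ vertices, which corresponds to a rate of $1/\log n$. With $J$ derivatives the rate is $(\log n)^{-J}$. No argument that uses only the radius of the receptive field can avoid this exponential cost (Proposition 7).

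### 1.3 Our contribution

We measure the effect of a network by its **risk**, the average of a loss over the vertices. The loss may depend on the latent position of the vertex, so risks test the joint distribution of positions and outputs.

**Transferability at the optimal rate.** For smooth networks, the risk converges at rate $n^{-1/2+\delta}$ and its expectation at rate $n^{-1+\delta}$ (Theorem 3). No regularity is required of the kernel or of the input signal, and signals need not be band-limited.

**Polynomial training size.** For ReLU networks with Lipschitz filters, the required number of vertices is polynomial in the inverse accuracy, the width, the degree and the Lipschitz constants (Theorem 4). Both theorems are uniform over the filters, so they cover networks trained on the sampled graph.

**Spectra of sparse graphs.** As a special case, the eigenvalue distribution of a sparse random graph converges at a polynomial rate (Corollary 6).

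**The method.** Chen, Garza-Vargas, Tropp and van Handel [10] studied expected traces of random matrices as rational functions of $1/n$ and applied Markov's polynomial inequality. Similar ideas appeared earlier in quantum query complexity [1, 25]. We carry this approach through nonlinear layers.

The obstacle is that a spectral filter is controlled only in $\ell^2$, while polynomial approximation of an activation requires pointwise control of its input. We obtain sub-Gaussian control by extrapolating moments from small graphs, on which the $\ell^2$ bound is already adequate.

**Main message.** *At fixed depth, spectral ConvNets transfer between sparse random graphs once the graphs are polynomially large in the complexity of the network, even when the receptive field of a vertex is its entire component.*

The proofs are collected in the appendix.

## 2 Theoretical framework

### 2.1 Sparse sampling of a measure space

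**Definition 1.** Let $(\mathcal M,\mu)$ be a probability space, and let $W:\mathcal M^2\to[0,\kappa]$ be symmetric and measurable. For $n\ge\kappa$, the **sparse sample** $G_n$ has vertex set $[n]=\{1,\dots,n\}$ and independent latent points $x_1,\dots,x_n\sim\mu$. Given these points, each pair $uv$ is an edge independently with probability $W(x_u,x_v)/n$.

This is the inhomogeneous random graph of [6]. It includes Erdős–Rényi graphs, stochastic block models, and sparse samples of kernels on manifolds. Labels and feature noise may be included in $x_v$.

Write $\mathbf A$ for the adjacency matrix, $d_v$ for the degrees, and $\mathbf D=\operatorname{diag}(d_v)$. The **Laplacian** $\Delta$ is any one of
$$\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2},\qquad \mathbf I-\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2},\qquad \mathbf A,\qquad \mathbf D-\mathbf A,$$
with $0^{-1/2}=0$. Its **frequency interval** is, respectively, $[-1,1]$, $[0,2]$, $\mathbb R$, or $\mathbb R$.

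### 2.2 Spectral ConvNets and their risk

Fix a measurable signal $f:\mathcal M\to\mathbb R^p$, activations $\rho_1,\dots,\rho_L:\mathbb R\to\mathbb R$, and a measurable loss $\ell:\mathcal M\times\mathbb R^p\to\mathbb R$. A **ConvNet** $\mathcal N$ consists of real filters $g^l_{ss'}$ and biases $b^l_s$. It computes
$$f^0_s(v)=f_s(x_v),\qquad f^l_s=\rho_l\Big(b^l_s+\sum_{s'=1}^p g^l_{ss'}(\Delta)f^{l-1}_{s'}\Big),\qquad l=1,\dots,L.$$
Filters act by functional calculus and include the channel-mixing weights. The risk on a graph $G$ with $n$ vertices is
$$\mathcal R_G(\mathcal N)=\frac1n\sum_{v=1}^n\ell\big(x_v,f^L(v)\big).$$

**Definition 2.** Let $J\ge1$ be an integer and let $\Lambda\ge2$.

- A function is **$(J,\Lambda)$-regular** if it is $C^{J-1}$, its derivatives of order $J-1$ are Lipschitz, and both its value at $0$ and its partial derivatives of orders $1,\dots,J$ are bounded by $\Lambda$.
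- The setting is $(J,\Lambda)$-regular if $\kappa,\ p,\ \sup|f_s|\le\Lambda$, and every $\rho_l$ and $\ell(x,\cdot)$ is $(J,\Lambda)$-regular.
- The class $\mathcal F$ consists of all ConvNets whose biases are bounded by $\Lambda$ and whose filters are $(J,\Lambda)$-regular and bounded by $\Lambda$ on the frequency interval.

The case $J=1$ includes ReLU and all bounded Lipschitz filters. Softplus, GELU, tanh and softmax cross-entropy are regular for every $J$, with a suitable $\Lambda$. A polynomial filter of order $t\ge 2$, bounded by $1$ on $[-1,1]$, is $(J,t^{2J})$-regular by Markov's inequality.

## 3 Transferability of ConvNets on sparse graphs

### 3.1 The transferability theorems

**Theorem 3.** *For every $L\ge1$ and $\delta\in(0,1/2)$ there are $J$, $c>0$ and $n_0$, depending only on $L$ and $\delta$, with the following property. Let $n\ge n_0$, and let the setting be $(J,\Lambda)$-regular with $\Lambda\le n^c$. Then*
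$$\mathcal R_\infty(\mathcal N)=\lim_{m\to\infty}\mathbb E\,\mathcal R_{G_m}(\mathcal N)$$
*exists for every $\mathcal N\in\mathcal F$, and the following bounds hold.*

1. *Transferability of the expected risk:*
$$\sup_{\mathcal N\in\mathcal F}\big|\mathbb E\,\mathcal R_{G_n}(\mathcal N)-\mathcal R_\infty(\mathcal N)\big|\le n^{-1+\delta}.$$
2. *Transferability from one graph: with probability at least $1-e^{-n^c}$,*
$$\sup_{\mathcal N\in\mathcal F}\big|\mathcal R_{G_n}(\mathcal N)-\mathcal R_\infty(\mathcal N)\big|\le n^{-1/2+\delta}.$$

The exponent $1/2$ cannot be increased, since an average of $n$ independent signs is one of the possible risks.

**Theorem 4.** *For every $L\ge1$ there are $c>0$ and $n_0$ with the following property. If $n\ge n_0$ and the setting is $(1,\Lambda)$-regular with $\Lambda\le n^c$, then the conclusions of Theorem 3 hold with $n^{-c}$ on both right-hand sides.*

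Thus $\max\{n_0,(\Lambda/\varepsilon)^{1/c}\}$ vertices suffice for accuracy $\varepsilon\in(0,1)$.

### 3.2 Training on a small graph

**Corollary 5.** *Assume the hypotheses of Theorem 3 or Theorem 4, and let $\tau_n$ be the right-hand side of its second bound. For every $n'\ge n$, with probability at least $1-2e^{-n^c}$,*
$$\sup_{\mathcal N\in\mathcal F}\big|\mathcal R_{G_n}(\mathcal N)-\mathcal R_{G_{n'}}(\mathcal N)\big|\le2\tau_n .$$
*On this event, a network whose risk on $G_n$ is within $\varepsilon$ of the infimum over $\mathcal F$ has risk on $G_{n'}$ within $\varepsilon+4\tau_n$ of the infimum there.*

This follows from the triangle inequality.

The corollary also gives transferability in the sampling–interpolation sense of [19]. Let $\phi_1,\dots,\phi_M$ be orthonormal in $L^2(\mu)$ and bounded by $\Lambda$. Interpolate a graph signal $h$ by
$$\sum_{i=1}^M\phi_i\cdot\frac1n\sum_v\phi_i(x_v)h(v).$$
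Apply the corollary to the losses $\phi_i(x)y_s$. The interpolated outputs in channel $s$ then differ by at most $2\sqrt M\,\tau_n$ in $L^2(\mu)$, with probability at least $1-2Me^{-n^c}$.

### 3.3 Transferability of the spectrum

**Corollary 6.** *Let $\nu_n$ be the empirical eigenvalue distribution of $\Delta$ on $G_n$. There are a probability measure $\nu$ and an absolute constant $c>0$ such that, for $n\ge n_0(\kappa)$,*
$$\mathbb E\sup_{|g|\le1,\ \operatorname{Lip}(g)\le1}\Big|\int g\,d\nu_n-\int g\,d\nu\Big|\le 2n^{-c}.$$

Convergence without a rate follows from local convergence [7]. Much finer local laws are known for random regular graphs [13]. We are not aware of an earlier polynomial rate for general kernels at bounded average degree.

### 3.4 Comparison with spatial aggregation

Consider the **max filter** of radius $t$, which assigns to $v$ the largest input value within distance $t$ of $v$. It is computed by $t$ rounds of max aggregation and is nonexpansive in the supremum norm.

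**Proposition 7.** *Let $W\equiv\kappa>1$, let the inputs be independent Bernoulli variables of mean $\kappa^{-t/2}$, and let the risk be the average output of the max filter. There is $\zeta=\zeta(\kappa)>0$ such that, for all large $t$,*
$$\mathcal R_\infty-\mathbb E\,\mathcal R_{G_n}\ge\zeta\qquad\text{whenever }\kappa\le n\le\kappa^{t/3}.$$

A bounded spectral filter of order $t$ has the same receptive field. By Theorem 4, it transfers from graphs with $t^{O(1)}$ vertices.

## 4 Transferability of noisy ConvNets

Theorems 3 and 4 are deduced from a result on networks with a small amount of noise before each activation. For these networks, the activations need only be bounded and measurable.

### 4.1 Noisy networks

A **standard shift** is an operator of the form
$$\Delta(u,v)=\alpha(d_u)\alpha(d_v)\mathbf A(u,v)+\beta(d_u)\mathbf 1_{u=v},\qquad |\alpha|,|\beta|\le1,$$
whose $\ell^2$ operator norm is at most $1$ on every finite graph.

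We use the following noise distribution. Choose a nonzero even Schwartz function $\psi\ge0$ whose Fourier transform is supported in $[-1,1]$. Normalize it so that
$$\theta(t)=\int_{|t|}^\infty u\psi(u)\,du$$
is a probability density. Since $\theta'(t)=-t\psi(t)$, the Fourier transform of $\theta$ is also supported in $[-1,1]$. A variable with density $\theta$ can be written as
$$\eta=\sigma U, \tag{1}$$
where $U$ is uniform on $[-1,1]$ and $\sigma$ is independent of $U$, with density $2u^2\psi(u)$ on $(0,\infty)$. All moments of $\sigma$ are finite.

In this section, $k$ is an integer that is large in terms of $L$, the kernel satisfies $W\le k$, and $\Delta$ is a standard shift. Put
$$N=4^{k^5},\qquad K_l=k^{12\cdot10^l}.$$

**Definition 8.** A **noisy network of order $k$** has width $p\le k$ and input $f^0_s(v)=f_s(x_v)$, bounded by $K_0$. Its layers are
$$y^l_s=\sum_{s'}g^l_{ss'}(\Delta)f^{l-1}_{s'},\qquad z^l=y^l+\eta^l/k,\qquad f^l_s(v)=h^l_s\big(x_v,z^l(v)\big).$$
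The filters are polynomials of degree at most $k$, bounded by $k$ on $[-1,1]$. The maps $h^l_s$ are measurable and bounded by $K_l$. The variables $\eta^l_s(v)$ have density $\theta$ and are independent of each other and of the graph. On a graph with $m$ vertices, the **output** is $Z=\frac1m\sum_vf^L_1(v)$.

We write $\mathbb E_m$ for expectation over $G_m$ and the noise, and $\|\cdot\|_q$ for the corresponding $L^q$ norm.

### 4.2 Dependence on the graph size

Let $F(m)$ be a quantity attached to the vertices $1,\dots,j$ of $G_m$. We say that $F$ has **type $(D,r)$** if there is a real polynomial $Q$ of degree at most $D$ such that
$$|F(m)-Q(1/m)|\le N^{-r}\qquad\text{for all integers }\max(j,k)\le m\le N.$$

**Proposition 9.** *Every noisy network of order $k$ has the following properties.*

*(a) Let $0\le l\le L$. Let $H$ be a graph on $[j]$ with $e(H)$ edges, and let $r\ge\max(j,e(H))$ be an integer. Let $\varphi$ be a measurable function of $(x_u,d_u,z^l(u))_{u\le j}$ with $|\varphi|\le1$, where $z^l$ is omitted if $l=0$. Then*
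$$m^{e(H)}\,\mathbb E_m\big[\mathbf 1_{H\subseteq G_m}\,\varphi\big]\quad\text{has type }(K_lr,\,r).$$

*(b) Let $1\le l\le L$, let $q\ge jk$ be even, and let $\max(j,k)\le m\le N$. Then*
$$\Big\|\sum_{u\le j}\sum_s|y^l_s(u)|\Big\|_q\le K_{l-1}^4\sqrt{jq}.$$

The two parts are proved alternately. Part (a) for one layer allows moments to be extrapolated from small graphs, which gives (b) for the next layer. Part (b) justifies a Taylor expansion, which gives (a) for that layer.

The induction closes because the degree in (a) is linear in $r$. The noise makes this possible. After averaging over it, every bounded function of $z^l(u)$, including any high power of an activation, is band-limited in $y^l(u)$ with the same bandwidth.

**Theorem 10.** *For a noisy network of order $k$, put $K=K_L$ and $Z_*=\mathbb E_NZ$. For $k\le m\le2^k$,*
$$|\mathbb E_mZ-Z_*|\le \frac{K^7}{m},\qquad \|Z-Z_*\|_{2k^2}\le\frac{K^4}{\sqrt m}.$$

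To deduce Theorem 4, we take $k$ to be a small power of $n$. For Theorem 3 the effect of the noise must also be canceled. We do this by combining independent copies of the lower layers in a Taylor formula, a device familiar from the estimation of smooth functionals [16].

## 5 Conclusion

Spectral ConvNets transfer between sparse samples of a common space at essentially the rate of an average of independent variables. Neither growing degrees nor small receptive fields are needed.

The results have several limits. The depth is fixed, and the exponents $c$ produced by the proof are very small and decrease rapidly with it. The theorems therefore establish the form of the size dependence, without giving practical sample sizes. We do not know whether ReLU networks with Lipschitz filters attain the rate $n^{-1/2+\delta}$. Unbounded kernels, which produce power-law degrees, and pooling between layers are not covered.

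## Appendix A. Classical inequalities

We use the following facts.

- **Markov** [8]. If $\deg Q\le D$ and $I$ is an interval of length $h$, then $\sup_I|Q'|\le 2D^2h^{-1}\sup_I|Q|$.
- **Remez** [8]. If $\deg Q\le D$ and $|Q|\le1$ on a subset of an interval $I$ of relative measure at least $1-\epsilon$, where $\epsilon\le1/4$, then
$$\sup_I|Q|\le T_D\Big(\frac{1+\epsilon}{1-\epsilon}\Big)\le e^{4D\sqrt\epsilon}.$$
Here $T_D$ is the Chebyshev polynomial.
- **Jackson** [11]. If $g^{(J-1)}$ is $\Lambda$-Lipschitz on $[-1,1]$ and $k\ge J$, then some polynomial of degree at most $k$ approximates $g$ uniformly within $C_J\Lambda k^{-J}$.
- **Bernstein** [21]. If $\theta\in L^1(\mathbb R)$ has Fourier support in $[-1,1]$, then $\|\theta^{(i)}\|_{L^1}\le\|\theta\|_{L^1}$ for all $i$.
- **Burkholder** [9]. Martingale differences $\xi_i$ satisfy $\|\sum_i\xi_i\|_q\le q(\sum_i\|\xi_i\|_q^2)^{1/2}$ for $q\ge2$.
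- **Concentration** [18]. If $F$ is $1$-Lipschitz in the Euclidean norm and $U$ is uniform on $[-1,1]^d$, then $\mathbb P(|F(U)-\mathbb EF(U)|>t)\le2e^{-t^2/2}$.

**Lemma 11.** *Let $\deg Q\le D$. Let $m_0<m_1$ be positive integers with $\epsilon=D/m_0+m_0/m_1\le1/4$. Then*
$$\sup_{[0,1/m_0]}|Q|\le e^{4D\sqrt\epsilon}\max_{m_0\le m\le m_1}|Q(1/m)|.$$

*Proof.* The polynomial is monotone on all but at most $D$ of the intervals $[1/(m+1),1/m]$ with $m_0\le m<m_1$. Each of these has length at most $m_0^{-2}$. Hence, within $[0,1/m_0]$, the value $|Q|$ exceeds the displayed maximum only on a set of measure at most $D/m_0^2+1/m_1$. Apply the Remez inequality. ∎

## Appendix B. Proofs

### B.1 Proof of Proposition 9

Write $(a)_h=a(a-1)\cdots(a-h+1)$.

**Step 0: part (a) for $l=0$.** Let $\mathcal S$ be the set of vertex pairs that meet $[j]$ and do not belong to $H$. Then $|\mathcal S|\le jm$.

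On the event $H\subseteq G_m$, the value of $\varphi$ is determined by $x_1,\dots,x_j$ and the set $S\subseteq\mathcal S$ of pairs that are edges. Möbius inversion gives $\varphi(S)=\sum_{F\subseteq S}\widehat\varphi(F)$, with $|\widehat\varphi(F)|\le2^{|F|}$. Therefore
$$m^{e(H)}\mathbb E_m[\mathbf 1_{H\subseteq G_m}\varphi]=\sum_{F\subseteq\mathcal S}m^{-|F|}\,\mathbb E\Big[\widehat\varphi(F)\prod_{uv\in H\cup F}W(x_u,x_v)\Big].$$
The terms with $|F|>K_0r$ contribute at most
$$k^r\sum_{i>K_0r}\frac{(2kr)^i}{i!}\le k^re^{-K_0r+2ekr}\le N^{-r}.$$

Group the remaining sets $F$ into orbits under the permutations that fix $[j]$ pointwise. The expectation above is constant on each orbit and does not depend on $m$. If $F$ uses $h$ vertices outside $[j]$, then $h\le|F|$, and the size of its orbit is a constant multiple of $(m-j)_h$. Since $(m-j)_h\,m^{-|F|}$ is a polynomial in $1/m$ of degree at most $|F|$, the claim follows.

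Now assume (a) for layer $l-1$, and write $K=K_{l-1}$ for the rest of this proof.

**Step 1: monomials in $y^l$.** Suppose that $j,e(H),q\le r$ and $u_1,\dots,u_q\in[j]$. Let $\varphi_0$ be a function of $(x_u,d_u)_{u\le j}$ with $|\varphi_0|\le1$. We claim that
$$m^{e(H)}\,\mathbb E_m\Big[\mathbf 1_{H\subseteq G_m}\,\varphi_0\prod_{i=1}^qy^l_{s_i}(u_i)\Big]\quad\text{has type }(4kKr,\,r). \tag{2}$$

The Chebyshev coefficients of each filter are bounded by $2k$. The absolute values of the monomial coefficients of $T_t$ sum to at most $3^t$. Thus $y^l_s(u)$ is a linear combination of the walk sums
$$\sum_{w_1,\dots,w_t}\Delta(w_0,w_1)\cdots\Delta(w_{t-1},w_t)\,\frac{f^{l-1}_{s'}(w_t)}{K},\qquad w_0=u,\quad 0\le t\le k,$$
whose coefficients have absolute sum at most $3k^23^kK\le N$.

Expand the product in (2). For fixed walk lengths and channels, group the families of $q$ walks into orbits under the permutations that fix $[j]$. Represent each orbit by numbering its new vertices $j+1,\dots,j+h$ in order of first appearance. Orbits with $j+h>N$ never occur for $m\le N$, so at most $N^{kq}$ orbits matter.

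For one representative, let $H'$ be the union of $H$ and the edges traversed by the walks. Each new vertex is first entered along a new edge, so
$$h\le e(H')-e(H)\le kq.$$
By exchangeability, the orbit contributes
$$\frac{(m-j)_h}{m^{e(H')-e(H)}}\cdot m^{e(H')}\mathbb E_m[\mathbf 1_{H'\subseteq G_m}\varphi'], \tag{3}$$
where $\varphi'$ is a function of $(x_u,d_u,z^{l-1}(u))_{u\le j+h}$ bounded by $1$.

The first factor in (3) is a polynomial in $1/m$ of degree at most $kr$. It lies in $[0,1]$ for integers $m\ge j$, and it vanishes for $j\le m<j+h$. The second factor has type $(3kKr,3kr)$ by the induction hypothesis.

After summation, the degree is at most $4kKr$ and the error is at most $N^qN^{kq}N^{-3kr}\le N^{-r}$. This proves (2).

**Step 2: part (b) for layer $l$.** Fix a choice of signs, and put $X=\sum_{u\le j}\sum_s\pm y^l_s(u)$. The spectral theorem gives $\|y^l_s\|_{\ell^2}\le k^2K\sqrt m$. Hence, on every graph with $m$ vertices,
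$$|X|\le k^3K\sqrt{jm}. \tag{4}$$
Put
$$T=4kK,\qquad m_0=T^3q,\qquad m_1=T^5q,\qquad Y=k^3K\sqrt{jm_1}.$$
For $m\le m_1$, inequality (4) gives $\mathbb E_mX^q\le Y^q$.

Suppose that $m_1<m\le N$. The power $X^q$ is a signed sum of $(jp)^q\le N^q$ monomials. By (2) with $r=q$, its expectation is within $1$ of a polynomial $Q$ of degree at most $Tq$ in the inverse graph size. In particular, $|Q(1/m')|\le2Y^q$ for $m_0\le m'\le m_1$. Lemma 11, with $\epsilon=2/T^2$, gives
$$\mathbb E_mX^q\le1+2e^{6q}Y^q\le(e^7Y)^q.$$

The sum in (b) is the maximum of $X$ over $2^{jp}\le2^q$ choices of signs. Its $L^q$ norm is therefore at most
$$2e^7Y=64e^7k^{11/2}K^{7/2}\sqrt{jq}\le K^4\sqrt{jq},$$
because $K\ge k^{12}$ and $k$ is large.

**Step 3: part (a) for layer $l$.** The noise $\eta^l$ is independent of the graph, the latent points and $y^l$. Averaging over it replaces $\varphi$ by a function $\Phi$ of $(x_u,d_u,y^l(u))_{u\le j}$. By Bernstein's inequality, every partial derivative of $\Phi$ of order $i$ in the $y$ variables is bounded by $k^i$.

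Expand $\Phi$ about $y=0$ up to order $q-1$, where $q=56k^2K^8r$. By Step 2, the expected absolute remainder is at most
$$\frac{(kK^4\sqrt{jq})^q}{q!}\le\Big(ekK^4\sqrt{j/q}\Big)^q\le e^{-q}\le N^{-3r}.$$
After multiplication by $m^{e(H)}\le N^r$, it is at most $N^{-2r}$.

The Taylor polynomial is a linear combination of the integrands in (2). Its coefficients have absolute sum at most $e^{kjp}\le N^r$. Apply (2) with $q$ in place of $r$. The total error is at most $N^{-2r}+N^{r-q}\le N^{-r}$, and the degree is at most
$$4kKq=224k^3K^9r\le K^{10}r=K_lr.\qquad∎$$

### B.2 Proof of Theorem 10

**The mean.** By Proposition 9(a), $\mathbb E_mZ/K$ has type $(K,1)$. Its approximating polynomial satisfies $|Q(1/m)|\le2$ for $k\le m\le N$. Lemma 11, with $m_0=K^3$ and $m_1=K^5$, gives $|Q|\le2e^6$ on $[0,K^{-3}]$. Markov's inequality then gives $|Q'|\le4e^6K^5$ on that interval. Hence
$$|\mathbb E_mZ-Z_*|\le K^7/m\qquad(k\le m\le N), \tag{5}$$
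where the bound is trivial for $m<K^3$.

**Fluctuations on very large graphs.** Put $q=2k^2$. Realize the edges by independent uniform variables. For each vertex $v$, form a block consisting of $x_v$, the noise at $v$, and the uniform variables of the pairs $uv$ with $u<v$. These blocks are independent.

Resampling block $v$ changes $f^L$ only within distance $kL+1$ of $v$, in the old or the new graph. Each of these two balls has at most $(d_{\max}+1)^{kL+1}$ vertices.

Since $\mathbb E_me^{d_v}\le e^{2k}$, we have $\mathbb P(d_{\max}>t)\le Ne^{2k-t}$. It follows that $\|d_{\max}+1\|_{q(kL+1)}\le k^6$. Each Doob martingale difference of $Z$ thus has $L^q$ norm at most $4Kk^{6(kL+1)}/m$. Burkholder's inequality and (5) give
$$\|Z-Z_*\|_q\le2^{k^2}m^{-1/2}\qquad(k\le m\le N). \tag{6}$$

**Removing the exponential factor.** Let
$$F(m)=\mathbb E_m\Big(\frac{Z-Z_*}{2K}\Big)^q\in[0,1].$$
Expand the power, and group the $q$-tuples of vertices by their pattern of coincidences. There are at most $q^q$ patterns. A pattern with $j$ distinct vertices contributes $(m)_j/m^q$ times an expectation covered by Proposition 9(a). Taking $r=2q$ there shows that $F$ has type $(D,q)$, with $D=3Kq$.

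Write its approximating polynomial as $Q(t)=\sum_ia_it^i$. We bound $Q$ on two intervals. Lemma 11 with $(m_0,m_1)=(D^3,D^5)$ gives
$$|Q|\le2e^6\quad\text{on }[0,D^{-3}].$$
Lemma 11 with $(m_0,m_1)=(\sqrt N,N)$, together with (6), gives
$$|Q|\le4\cdot2^{k^2q}N^{-q/4}\quad\text{on }[0,N^{-1/2}].$$
Repeated use of Markov's inequality on these intervals yields
$$|a_i|\le\frac{2e^6(2D^5)^i}{i!},\qquad |a_i|\le\frac{4\cdot2^{k^2q}(2D^2)^iN^{i/2-q/4}}{i!}.$$

Since $N=4^{k^5}$, the second bound gives $\sum_{i<q/2}|a_i|\le N^{-1/4}$. Use the first bound for $i\ge q/2$. For $2D^5\le m\le2^k$ we obtain
$$F(m)\le N^{-q}+N^{-1/4}+2e^7(2D^5/m)^{q/2}\le3e^7(2D^5/m)^{q/2}.$$
For $m<2D^5$ the final bound holds trivially. Consequently,
$$\|Z-Z_*\|_q\le4K(2D^5/m)^{1/2}\le K^4/\sqrt m.\qquad∎$$

### B.3 Proof of Theorems 3 and 4

For Theorem 4, take $\delta=1/4$. In both cases put
$$\gamma=\delta\,10^{-L-2},\qquad k=\lfloor n^\gamma\rfloor,$$
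so that $K=K_L\le n^{0.12\delta}$. Choose
$$J=\lceil(8L+16)/\gamma\rceil,\quad\varepsilon_n=1/n\qquad\text{for Theorem 3},$$
$$J=1,\quad\varepsilon_n=k^{-1/2}\qquad\text{for Theorem 4}.$$

Below, $C$ denotes constants that depend only on $L$ and $J$. We may increase $\Lambda$ to $n^c$. We choose $c$ so small that each of the finitely many expressions $\Lambda^C$ below is at most $k^{1/4}$, and we take $n$ large. In Steps 1–4, all graphs have between $n$ and $n^2$ vertices.

The spectral theorem and induction over the layers give two bounds that hold on every graph:

- $|\mathcal R_G(\mathcal N)|\le\Lambda^C$.
- Changing all biases and filters by at most $\epsilon\le1$, uniformly on the frequency interval, changes the risk by at most $\Lambda^C\epsilon$.

**Step 1: reduction to a standard shift.** The normalized adjacency matrix is a standard shift. The normalized Laplacian reduces to it by the substitution $\lambda\mapsto1-\lambda$.

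For the other two operators, put $d_*=\lceil\Lambda^2\rceil$, and let $P$ be the coordinate projection onto the vertices of degree at most $d_*$. Then $P\mathbf AP/d_*$ and $P(\mathbf A-\mathbf D)P/(2d_*)$ are standard shifts. The correspondingly rescaled filters are $(J,\Lambda^C)$-regular.

This replacement changes no risk unless $d_{\max}>d_*$. That event has probability at most $n^2e^{2\Lambda-\Lambda^2}$, which is negligible in both conclusions. We therefore assume that $\Delta$ is a standard shift.

**Step 2: a finite family of networks.** Approximate each filter by its Jackson polynomial of degree at most $k$. Round the Chebyshev coefficients and the biases to multiples of $n^{-3}$. This produces a family $\mathcal F_0$ with
$$|\mathcal F_0|\le\exp(Cp^2k\log n)\le\exp(k^{3/2}).$$
Every $\mathcal N\in\mathcal F$ has a partner $\mathcal N_0\in\mathcal F_0$ whose risk differs from its own by at most $\varepsilon_n$ on every graph.

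Fix $\mathcal N_0$. Write its layers as $f^l(v)=h^l(x_v,y^l(v))$, where $y^l$ is the filtered signal. Absorb the biases into $h^l$ and the loss into $h^L$, so that the risk is the average of the first channel of $f^L$. The components of each $h^l(x,\cdot)$ are $(J,\Lambda^C)$-regular.

**Step 3: adding noise with little bias.** Let $\chi$ clip each coordinate to $[-1,1]$. For $z_0,\dots,z_{J-1}\in\mathbb R^p$, define
$$\widehat h^l(x;z_0,\dots,z_{J-1})=\sum_{i=0}^{J-1}\frac1{i!}\nabla^ih^l(x,z_0)\big[\chi(z_1-z_0),\dots,\chi(z_i-z_0)\big]. \tag{7}$$
This map is $\Lambda^C$-Lipschitz in $(z_0,\dots,z_{J-1})$ and is bounded by $\Lambda^C$ at the origin.

Put $\widehat f^0=f^0$. To construct one copy of $\widehat f^l$, take $J$ copies of $\widehat f^{l-1}$ that use independent noise on the same graph. Apply the filters of layer $l$ to each copy, and add fresh noise $\eta/k$ to obtain $z_0,\dots,z_{J-1}$. Then apply (7) at every vertex.

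The resulting network has width at most $pJ^L\le k$. It satisfies Definition 8, except that its pointwise maps may be unbounded. Its output $\widehat Z$ satisfies $\mathbb E_\eta\widehat Z^2\le\Lambda^C$ on every graph. We claim that, for every graph and every choice of latent points,
$$\big|\mathbb E_\eta\widehat Z-\mathcal R_G(\mathcal N_0)\big|\le\varepsilon_n. \tag{8}$$

If $J=1$, then $\widehat h^l=h^l$. The layers are Lipschitz in $\ell^2$, so the error is at most $\Lambda^C/k\le\varepsilon_n$.

Now let $J$ be as chosen for Theorem 3. Write every noise variable as in (1). Since $\sigma$ has all moments, all the radii $\sigma$ are at most $\sqrt k$ outside an event of probability $n^{-10}$. By Cauchy–Schwarz, that event contributes at most $\Lambda^Cn^{-5}$ to (8).

Condition on radii that are all at most $\sqrt k$. Each coordinate of each $z_i$ is then a Lipschitz function of the uniform variables, with constant $\Lambda^Ck^{-1/2}\le k^{-1/4}$. Hence each such coordinate $z$ satisfies
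$$\mathbb P_U\big(|z-\mathbb E_Uz|>t\big)\le2e^{-t^2\sqrt k/2}. \tag{9}$$

Let $e_l$ be the maximum of $|\mathbb E_U\widehat f^l_s(v)-f^l_s(v)|$ over all copies, channels and vertices. We show by induction that
$$e_l\le n^{2l}k^{-J/4}\le n^{-3}. \tag{10}$$
The second inequality follows from the choice of $J$, and $e_0=0$.

The graph has at most $n^2$ vertices, and the filters are bounded on $\ell^2$. Therefore every coordinate of $\mathbb E_Uz_i-y^l$ is bounded by $\Lambda^Cne_{l-1}\le k^{-1/4}$. Evaluate the expectation of (7) at one vertex as follows.

1. Remove $\chi$. By (9), this changes the expectation by less than $k^{-J/4}$.
2. Replace $z_i$ by $\mathbb E_Uz_i$ for each $i\ge1$. This is exact, because $z_0,\dots,z_{J-1}$ are independent and the expression is affine in each $z_i$ with $i\ge1$.
3. Replace these expectations by $y^l$. The change is at most $\Lambda^Cne_{l-1}$.

What remains is the expectation of the Taylor polynomial of $h^l$ about $z_0$, evaluated at $y^l$. It differs from $h^l(x,y^l)$ by at most $\Lambda^C\,\mathbb E_U|z_0-y^l|^J$. Using (9) again, we obtain
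$$e_l\le\Lambda^C\big(ne_{l-1}+k^{-J/4}\big).$$
This proves (10), and hence (8).

**Step 4: clipping.** Clip each coordinate of $\widehat h^l$ to $[-K_l,K_l]$. This gives a noisy network of order $k$, with output $Z$.

Let $E$ be the event that some coordinate of some $y^l$ in the clipped network exceeds $K_{l-1}^5$ in absolute value. Proposition 9(b), with $j=1$ and $q=2k^2$, gives
$$\mathbb P(E)\le Ln^2e^{-2k^2}.$$
If $E$ does not occur and all noise variables satisfy $|\eta|\le k$, then no clipping takes place, and $Z=\widehat Z$. Cauchy–Schwarz gives
$$|\mathbb E_\eta Z-\mathbb E_\eta\widehat Z|\le2K\big(\mathbb P_\eta(E)+n^{-10}\big)^{1/2}.$$
We have $\mathbb P_\eta(E)\le n^{-10}$ outside a set of samples of probability at most $Ln^{12}e^{-2k^2}\le e^{-k^2}$. Outside that set, (8) yields
$$\big|\mathcal R_{G_m}(\mathcal N_0)-\mathbb E_\eta Z\big|\le2\varepsilon_n. \tag{11}$$

**Step 5: conclusion.** Since $n^2\le2^k$, Theorem 10 applies to all $m\in[n,n^2]$. Together with Steps 1 and 2 and with (11), it gives
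$$\big|\mathbb E\,\mathcal R_{G_m}(\mathcal N)-Z_*\big|\le5\varepsilon_n+n^{-1+0.84\delta}=:\omega_n\qquad(n\le m\le n^2) \tag{12}$$
for the original network and the original Laplacian.

Apply (12) with $n,n^2,n^4,\dots$ in place of $n$. The condition $\Lambda\le n^c$ persists along this sequence. Consecutive ranges share an endpoint, and the errors are summable. Hence $\mathcal R_\infty(\mathcal N)$ exists, and
$$\big|\mathbb E\,\mathcal R_{G_n}(\mathcal N)-\mathcal R_\infty(\mathcal N)\big|\le4\omega_n,\qquad \big|Z_*-\mathcal R_\infty(\mathcal N)\big|\le5\omega_n.$$
This proves the first bound in both theorems.

For the second bound, Theorem 10 and Jensen's inequality give
$$\mathbb P\big(|\mathbb E_\eta Z-Z_*|>eK^4/\sqrt n\big)\le e^{-2k^2}.$$
Combine this with (11), and take a union bound over $\mathcal F_0$. The total exceptional probability, including that of Step 1, is at most
$$2e^{k^{3/2}-k^2}+n^2e^{2\Lambda-\Lambda^2}\le e^{-n^c}.$$
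Outside the exceptional event, every $\mathcal N\in\mathcal F$ satisfies
$$\big|\mathcal R_{G_n}(\mathcal N)-\mathcal R_\infty(\mathcal N)\big|\le3\varepsilon_n+e\,n^{-1/2+0.48\delta}+5\omega_n.$$
The right-hand side is at most $n^{-1/2+\delta}$ for Theorem 3, and at most $n^{-c}$ for Theorem 4. ∎

### B.4 Proof of Corollary 6

Enlarge each latent point by an independent uniform sign, and use this sign as the input $f$. Take $L=p=1$, zero bias, the identity activation, and $\ell(x,y)=f(x)y$. The risk of the filter $g$ is $\langle f,g(\Delta)f\rangle/n$. It lies in $[-1,1]$, and its average over the signs is $\int g\,d\nu_n$.

Theorem 4 and Jensen's inequality give
$$\mathbb E\sup_g\Big|\int g\,d\nu_n-\mathcal R_\infty(g)\Big|\le n^{-c}+2e^{-n^c}.$$
The measures $\mathbb E\nu_n$ have bounded second moments, so they are tight. Thus $\mathcal R_\infty(g)=\int g\,d\nu$ for a probability measure $\nu$. ∎

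### B.5 Proof of Proposition 7

The output vanishes unless some input equals $1$. Hence, for $n\le\kappa^{t/3}$,
$$\mathbb E\,\mathcal R_{G_n}\le n\kappa^{-t/2}\le\kappa^{-t/6}.$$
By local convergence, $\mathcal R_\infty=1-\mathbb E(1-\kappa^{-t/2})^{B_t}$, where $B_t$ is the number of vertices within distance $t$ of the root of a Poisson$(\kappa)$ Galton–Watson tree. On the event of survival, $B_t\kappa^{-t/2}\to\infty$ almost surely. So $\mathcal R_\infty$ tends to the survival probability as $t\to\infty$. Take $\zeta$ to be half of that probability. ∎
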